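# Faster Algorithms for Dijoins and Connectivity Orientations with Real Costs or Large Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-cost dijoin and minimum-cost $k$-edge-connected orientation are two basic submodular flow problems. For a graph with $n$ vertices, $m=n^{O(1)}$ edges and arbitrary real costs, we find a minimum-cost dijoin in strongly polynomial time $O(nm\log n+n^2\log^3 n)$. The previous bounds for real costs are $O(n^2m)$ and the time for $n$ matrix multiplications. A minimum-cost $k$-edge-connected orientation is found deterministically in $k^2$ times our dijoin bound, or in expected time $knm^{1+o(1)}$. The main tool is a network of near-linear size that represents all jumping edges of an orientation. For integral costs of magnitude at most $N$, we also give a Monte Carlo orientation algorithm that uses $(m\sqrt n+n^{5/2})\log^{O(1)}(nN)$ arithmetic operations for every $k$.

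## 1. Introduction

Combinatorial algorithms for submodular flow search a graph that contains, besides the given edges, a *jumping edge* for each feasible exchange between two vertices. There can be $\Theta(n^2)$ jumping edges, and listing them is a transitive closure computation. This paper shows how to search them without listing them, for dijoins and connectivity orientations. It also gives an orientation algorithm whose running time does not grow with the connectivity. The two results improve the main theorem of Gabow's cost-scaling framework [Ga93, Theorem 7.1].

Throughout, $n$ and $m$ count vertices and edges. Parallel edges are allowed, and we assume $m=n^{O(1)}$ to keep logarithms simple. Costs are real unless a bound mentions $N$, in which case they are integers of magnitude at most $N$.

A *dijoin* of a weakly connected digraph is an edge set that meets every directed cut. For real costs, the best bound we know for a cheapest dijoin is $O(\min\{n^2m,nM(n)\})$ [Ga95a], where $M(n)$ is the matrix multiplication time. Simpler $O(n^2m)$ algorithms appear in [SV, IK]. Scaling gives $O(\min\{m^{1/2},n^{2/3}\}nm\log(nN))$ [Ga93]. A minimum dijoin with $d$ edges can be found with $O(d)$ transitive closures [NS]. We achieve
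$$O(nm\log n+n^2\log^3 n)$$
with a deterministic algorithm that only adds, subtracts and compares costs. Up to logarithms this removes the factor $\min\{m^{1/2},n^{2/3}\}$ from the scaling bound, and it removes the need for integral costs. The assignment problem is a special case of the dijoin problem. Our bound is within logarithmic factors of the bound $O(nm+n^2\log n)$ for the Hungarian method [FT].

In the *orientation problem* each of the two directions of each undirected edge has a cost, and we want a cheapest orientation that is $k$-edge-connected. By Nash-Williams' theorem one exists exactly when the graph is $2k$-edge-connected. We assume this, so $m\ge kn$. For real costs the known bound is $O(\min\{kn^2m,\ kn(km\log(n^2/m)+M(n))\})$ [Ga95a]. The scaling bound of [Ga93] is
$$O\big((\min\{(kn)^{2/3}nm,\ nm^{3/2}+m^2\log n\}+k^3n^2\log(n/k))\log(nN)\big).$$
For real costs we obtain deterministic time $O(k^2nm\log n+k^2n^2\log^3n)$, and expected time $knm^{1+o(1)}$. For integral costs we obtain, with high probability, an optimum in
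$$(m\sqrt n+n^{5/2})\log^{O(1)}(nN)$$
arithmetic operations. On simple graphs with $k=\Theta(n)$, both earlier bounds have order at least $n^5$, and the last bound halves that exponent. None of our bounds is almost linear.

The first algorithm is Frank's [F82], and what is new is its representation of jumping edges. The jumping relation is the intersection of two reachability relations, each of which has a small graph. We use a nesting property of minimum cuts to get a small graph for the intersection. The closest earlier work is the centroid-based representation of [Ga95a], which lists the jumping edges from one vertex in time $O(m)$. Our graphs for the two separate relations use the cyclic scanning of [Ga95b], with tree paths compressed as in [Z].

The second algorithm adapts the guide-arborescence method of Fleischmann, Li, Saranurak and Wang [FLSW]. Fleischmann, Saranurak, Wang and Zhou combine that method with cost perturbation to pack arborescences of minimum cost [FSWZ]. An orientation needs two guides that constrain the same edges, so our relaxation is not an ordinary flow problem. We write it as a linear program with only $O(n\log n)$ rows, using a centroid decomposition as in [CLN+].

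Section 2 presents the main routine. Sections 3 and 4 construct the network of jumping edges. Section 5 gives the time bounds for real costs, and Section 6 supplies the initial orientation. Section 7 treats large connectivity.

We end this section with notation. In a digraph, $\rho(S)$ and $\delta(S)$ count the edges entering and leaving $S$. A subscript names the digraph or a weight function. The number of edges with both ends in $S$ is $i(S)$. The characteristic vector of $S$ is $\chi_S$, and $y(S)=\sum_{v\in S}y(v)$.

The *centroid decomposition* of a forest consists of *pieces*. The pieces of level 0 are the components. Each piece $K$ has a vertex $t_K$ whose deletion leaves components with at most $|K|/2$ vertices, and these are pieces of the next level. There are $O(\log n)$ levels, and the pieces of one level are disjoint. Give $t_K$ the level of $K$. Every nonempty connected set $S$ has a unique piece $K$ with $t_K\in S\subseteq K$, and $t_K$ is the vertex of least level in $S$.

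## 2. Orientations as submodular flows

This section states Frank's algorithm in a form that uses one shortest path computation per iteration.

Let $G=(V,E)$ be the given graph, with cost $c(uv)$ for directing an edge from $u$ to $v$. A *fractional orientation* $x$ divides one unit between the two directions of each edge. Its in-degree vector $y_x$ satisfies
$$\rho_x(S)=y_x(S)-i(S).\tag{1}$$
So an orientation is $k$-edge-connected exactly when its in-degree vector lies in
$$B=\{y \mid y(V)=m,\ \ y(S)\ge i(S)+k\ \text{ for }\emptyset\ne S\ne V\}.$$

Fix a $k$-edge-connected orientation $D$. A set $S\neq\emptyset,V$ is *tight* if $\rho_D(S)=k$. For $u\ne v$, the pair $uv$ is a *jumping edge* if every tight set containing $u$ contains $v$. Equivalently, $y_D-\chi_u+\chi_v\in B$. If $uv$ and $vz$ are jumping edges and $u\ne z$, then so is $uz$.

We use two standard facts.

(A) If no jumping edge leaves $U\subseteq V$, then $U$ is a disjoint union of sets, each obtained from $V$ by deleting pairwise disjoint complements of tight sets [F82, Lemmas 2 and 12]. Hence $\chi_U$ is an integer multiple of $\chi_V$ plus the sum of the characteristic vectors of at most $n^2$ tight sets.

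(B) Let $u_1v_1,\dots,u_qv_q$ be jumping edges with $2q$ distinct ends, and suppose no $u_iv_j$ with $i<j$ is a jumping edge. Then $y_D+\sum_i(\chi_{v_i}-\chi_{u_i})\in B$ [F82; Fu, Lemma 4.5].

For an edge $uv$ of $D$ let $w(uv)=c(vu)-c(uv)$. For a jumping edge let $w(uv)=0$. Given a *potential* $p:V\to\mathbf R$, define
$$\ell(uv)=w(uv)+p(v)-p(u).$$
Call $p$ *valid* if $\ell\ge0$ on all jumping edges. Call an edge of $D$ *violated* if $\ell<0$ on it. Write $\|p\|=\max p-\min p$.

**Lemma 2.1.** Let $p$ be valid and $\epsilon\ge0$.

(i) If $y(V)=m$ and $y(S)\ge i(S)+k-\epsilon$ for all $S\ne\emptyset,V$, then $p\cdot(y-y_D)\ge-\epsilon n^2\|p\|$.

(ii) If no edge is violated, then every fractional orientation $x$ with $\rho_x(S)\ge k-\epsilon$ for all $S\ne\emptyset,V$ has $c(x)\ge c(D)-\epsilon n^2\|p\|$. In particular $D$ is optimum.

**Proof.** The vector $y-y_D$ sums to 0 on $V$ and to at least $-\epsilon$ on each tight set. No jumping edge leaves a set $\{v\mid p(v)>\theta\}$. By (A), the sum on such a set is at least $-\epsilon n^2$. Integrating over $\theta$ from $\min p$ to $\max p$ gives (i). For (ii), apply (i) to the right-hand side of
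$$c(x)-c(D)=\sum_{uv\in D}x(vu)\,w(uv)\ \ge\ \sum_{uv\in D}x(vu)\,(p(u)-p(v))=p\cdot(y_x-y_D).\qquad∎$$

The *Main Routine* first finds a $2k$-edge-connected spanning subgraph $W$ with at most $2kn$ edges, in time $O(m)$ [NI]. It gives $W$ a $k$-edge-connected orientation (Section 6) and gives every other edge its cheaper direction. This defines $D$. It sets $p=0$, so only edges of $W$ can be violated. Then it repeats the following steps while some edge $ts$ is violated.

*Search Step.* Give each edge of $D$ and each jumping edge the length $\max\{\ell,0\}$. Compute the distance $d(v)$ from $s$ to every $v$. Among the shortest paths from $s$ to $t$, let $P$ have the fewest edges.

*Change Step.* Let $\Delta=\min\{d(t),-\ell(ts)\}$. Decrease each $p(v)$ by $\min\{d(v),\Delta\}$.

*Reverse Step.* If $ts$ is still violated, reverse $ts$ and all edges of $D$ on $P$. ∎

**Lemma 2.2.** The Main Routine halts after at most $2kn$ iterations, with a $k$-edge-connected orientation, a valid potential and no violated edge.

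**Proof.** Let $d'=\min\{d,\Delta\}$. The Change Step adds $d'(u)-d'(v)$ to $\ell(uv)$, and $d'(v)\le d'(u)+\max\{\ell(uv),0\}$. So the new value is at least $\min\{\ell(uv),0\}$. Thus $p$ stays valid and no edge becomes violated. Also $\ell(ts)$ grows by $\Delta$.

Suppose $ts$ is still violated. Then $\Delta=d(t)$, so $d'=d$ along $P$. For the new potential, $\ell\le0$ on every edge of $P$, with equality on its jumping edges. Reversal negates $\ell$, so no reversed edge is violated afterwards.

The path $P$ has no two consecutive jumping edges, since one jumping edge could replace them. So its jumping edges have distinct ends. Number them $u_1v_1,\dots,u_qv_q$ by decreasing value of $p(u_i)=p(v_i)$, breaking ties by position on $P$.

Take $i<j$. If $p(u_i)>p(v_j)$, then $u_iv_j$ is not a jumping edge because $p$ is valid. If $p(u_i)=p(v_j)$, a jumping edge $u_iv_j$ would have had length $d(v_j)-d(u_i)$ in the Search Step. It would give a shortest path with fewer edges than $P$. So (B) applies.

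Since $P$ and $ts$ form a cycle, the Reverse Step adds exactly $\sum_i(\chi_{v_i}-\chi_{u_i})$ to $y_D$. Hence $D$ stays $k$-edge-connected. The value $p\cdot y_D$ does not change, and by Lemma 2.1(i) it is the minimum over $B$. A new jumping edge $uv$ with $p(v)<p(u)$ would contradict this minimality, so $p$ stays valid.

Each iteration therefore decreases the number of violated edges. ∎

## 3. Minimal tight sets

This section expresses the jumping edges of $D$ by two reachability relations.

Fix a vertex $r$. A nonempty set $S\subseteq V-r$ is an *in-set* if $\rho_D(S)=k$, and an *out-set* if $\delta_D(S)=k$. By submodularity, two tight sets that meet and do not cover $V$ have a tight intersection. So we can define $X(u)$ as the smallest in-set containing $u$, and $Y(v)$ as the smallest out-set containing $v$. When there is no such set, the value is $V$.

A tight set is either an in-set or the complement of an out-set. Hence for $u\ne v$,
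$$uv\text{ is a jumping edge}\iff v\in X(u)\ \text{ and }\ u\in Y(v).\tag{2}$$

**Lemma 3.1.** Suppose $X(u)\cap Y(v)\ne\emptyset$. If $u\notin Y(v)$ then $Y(v)\subseteq X(u)$. If $v\notin X(u)$ then $X(u)\subseteq Y(v)$.

**Proof.** Suppose $u\notin Y(v)$ and $Y(v)\not\subseteq X(u)$. Then neither set is $V$. The tight sets $X(u)$ and $V-Y(v)$ both contain $u$, and they do not cover $V$. So $X(u)-Y(v)$ is an in-set containing $u$. It is a proper subset of $X(u)$, a contradiction. The second assertion is the first for the reverse of $D$. ∎

A *complete $k$-intersection* is a union $I$ of edge-disjoint spanning trees $T_1,\dots,T_k$ of $D$ (directions ignored) such that exactly $k$ edges of $I$ enter each vertex other than $r$. It exists by Edmonds' branching theorem [E]. Every nonempty $S\subseteq V-r$ satisfies
$$\rho_I(S)=k|S|-\sum_j|E(T_j[S])|\ge k.$$
Thus $S$ is an in-set exactly when it is connected in every $T_j$ and no edge of $D-I$ enters it. In particular every $X(u)$ is connected in $T_1$.

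We speak of *nodes* and *arcs* in auxiliary graphs. The *path gadget* of a rooted tree has a node for each upward path whose length is a power of two. Call these paths *segments*. A segment with more than one edge has arcs to its two halves. The gadget has size $O(n\log n)$. Any tree path is a union of at most four segments, which can be found in time $O(\log n)$. To *link* a node to a tree path, add arcs from the node to these segments.

**Lemma 3.2.** Given complete $k$-intersections for $D$ and its reverse, with their trees, we can build digraphs $H^+$ and $H^-$ in time $O(m\log n)$ such that for $u,v\in V$:

- $u$ reaches $v$ in $H^+$ exactly when $v\in X(u)$;
- $u$ reaches $v$ in $H^-$ exactly when $u\in Y(v)$.

Each has $O(kn\log n)$ nodes and $O(m+kn\log n)$ arcs.

**Proof.** Form $H^+$ from $V$ and the path gadgets of the $k$ trees as follows. For each edge $uv$ of $D-I$, link $v$ to the $T_1$-path between $u$ and $v$. Give each edge of $T_j$ arcs to its two ends, and link it to the $T_{j+1}$-path between those ends, with indices modulo $k$. Finally add arcs from $r$ to all vertices.

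Let $R$ be the set of vertices reachable from $u$. If $S$ is an in-set, no arc leaves the node set consisting of $S$ and the segments inside $S$. Hence $R\subseteq X(u)$. If $r\in R$ then $R=V$ and we are done. Otherwise it suffices to show that $R$ is an in-set.

No edge of $D-I$ enters $R$. Let $F$ be the set of tree edges reachable from $u$; their ends lie in $R$. Each link followed in a search from $u$ reaches a whole tree path. That path contains a vertex, or an end of an edge, that was reached earlier. By induction $(R,F)$ is connected. The ends of an edge of $F\cap T_j$ are joined by a path in $F\cap T_{j+1}$. Repeating this, they are joined by a path in $F\cap T_h$ for every $h$. So $R$ is connected in every tree, as required.

To get $H^-$, apply the construction to the reverse of $D$ and then reverse all arcs. ∎

Number the strong components of $H^+$ in reverse topological order, and those of $H^-$ in topological order. This gives functions $a$ and $b$ on $V$ with
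$$\begin{aligned}v\in X(u)&\Rightarrow a(v)\le a(u), &\qquad a(u)=a(v)&\iff X(u)=X(v),\\ u\in Y(v)&\Rightarrow b(u)\le b(v), &\qquad b(u)=b(v)&\iff Y(u)=Y(v).\end{aligned}\tag{3}$$

Suppose some vertices carry numbers. One pass over the strong components finds, for every node, the largest or smallest number among the vertices it reaches, or among those that reach it. We call this a *propagation*. It takes time $O(m+kn\log n)$ in either graph.

## 4. The jump network

A *jump network* for $D$ is a digraph whose nodes are $V$ and some *inner* nodes, with the following property. For distinct $u,v\in V$, there is a path from $u$ to $v$ with only inner nodes in its interior exactly when $uv$ is a jumping edge. This section builds a small jump network.

To *install* a subgraph of $H^+$ or $H^-$, we add a fresh copy of it consisting of inner nodes. Each designated *entry* $u\in V$ gets an arc to its copy. Each designated *exit* $v\in V$ gets an arc from its copy.

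### 4.1. Three types of heads

Take the centroid decomposition of $T_1$. Call $u$ a *source of $K$* if $t_K\in X(u)\subseteq K$. Every vertex is a source of exactly one piece. By (2), the jumping edges from a source of $K$ end in $K$. A vertex $v\in K$ has

- *type 1* in $K$ if $Y(v)\not\subseteq K$;
- *type 2* in $K$ if $Y(v)\subseteq K-t_K$;
- *type 3* in $K$ if $t_K\in Y(v)\subseteq K$.

**Lemma 4.1.** Let $u$ be a source of $K$ and $v\in K-u$. If $v$ has type 1, then $uv$ is a jumping edge exactly when $v\in X(u)$. If $v$ has type 2, then $uv$ is a jumping edge exactly when $u\in Y(v)$.

**Proof.** If $v\in X(u)$ and $u\notin Y(v)$, Lemma 3.1 gives $Y(v)\subseteq X(u)\subseteq K$. So $v$ does not have type 1. If $u\in Y(v)$ and $v\notin X(u)$, it gives $t_K\in X(u)\subseteq Y(v)$. So $v$ does not have type 2. Now apply (2). ∎

For each level, install one copy of $H^+$ and one of $H^-$. In both, the entries are the sources of all pieces of the level. The exits are the type 1 vertices of these pieces for $H^+$, and the type 2 vertices for $H^-$.

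A path through one of these copies joins an entry $u$ and an exit $v$ of the same piece. For $H^+$ this holds because $X(u)$ lies in the piece of $u$. For $H^-$ it holds because $Y(v)$ lies in the piece of $v$. By Lemma 4.1, the copies represent exactly the jumping edges whose heads have type 1 or 2.

### 4.2. Heads of type 3

Fix a piece $K$. Let $U$ be its set of sources and $Z$ its set of type 3 vertices. For $u\in U$ and $v\in Z$ define
$$\beta(u)=\max\{b(z)\mid z\in Z\cap X(u)\},\qquad \alpha(v)=\max\{a(z)\mid z\in U\cap Y(v)\},$$
where an empty maximum is $-\infty$. The next lemma shows that each condition in (2) is decided by one comparison, except in case of a tie.

**Lemma 4.2.** Let $u\in U$ and $v\in Z$. If $b(v)\neq\beta(u)$, then $v\in X(u)$ exactly when $b(v)<\beta(u)$. If $a(u)\ne\alpha(v)$, then $u\in Y(v)$ exactly when $a(u)<\alpha(v)$.

**Proof.** If $v\in X(u)$ then $b(v)\le\beta(u)$ by definition. Suppose $v\notin X(u)$. Both $X(u)$ and $Y(v)$ contain $t_K$, so Lemma 3.1 gives $X(u)\subseteq Y(v)$. By (3), every $z\in X(u)$ has $b(z)\le b(v)$. Hence $\beta(u)\le b(v)$. The second assertion is symmetric. ∎

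By (3), the vertices $z\in Z$ with $b(z)=\beta(u)$ all have the same set $Y(z)$. Call $u\in U$ a *good tail* if there are such vertices and this set contains $u$. Symmetrically, $v\in Z$ is a *good head* if $v\in X(z)$ for some, and hence every, $z\in U$ with $a(z)=\alpha(v)$.

**Corollary 4.1.** For distinct $u\in U$ and $v\in Z$, $uv$ is a jumping edge exactly when at least one of the following holds.

(i) $b(v)<\beta(u)$ and $a(u)<\alpha(v)$.

(ii) $b(v)=\beta(u)$, $v\in X(u)$, and $u$ is a good tail.

(iii) $a(u)=\alpha(v)$, $u\in Y(v)$, and $v$ is a good head.

**Proof.** A jumping edge has $b(v)\le\beta(u)$ and $a(u)\le\alpha(v)$. When both inequalities are strict, Lemma 4.2 gives both conditions of (2). When the first is an equality, (ii) restates (2). When the second is an equality, (iii) does. ∎

We first represent (i). Form a list with an item of key $\beta(u)$ for each $u\in U$ and an item of key $b(v)$ for each $v\in Z$. Sort it by increasing key, putting items of $U$ first in ties. Then $b(v)<\beta(u)$ exactly when $v$ precedes $u$.

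Split the list in half and treat each half recursively. It remains to join the items $u$ of the second half to the items $v$ of the first half. Make a directed path with one inner node for each such $v$, in order of increasing $\alpha(v)$. Give each node an arc to its vertex $v$. Give $u$ an arc to the first node with $\alpha(v)>a(u)$, if there is one. With merging, this uses size and time $O(|K|\log n)$. The total over all pieces is $O(n\log^2n)$.

Next we represent (ii), for a whole level at once. Label each node of $H^+$ with the largest $b(z)$ over the type 3 vertices $z$ of the level that the node reaches. A source $u$ of the level gets label $\beta(u)$, because $X(u)$ lies in its piece. Labels never increase along an arc, and a type 3 vertex $v$ has label at least $b(v)$. So if there is a path from $u$ to $v$, then $b(v)=\beta(u)$ exactly when every node on the path has label $b(v)$.

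Install the subgraph of arcs whose two ends have equal labels. Its entries are the good tails of the level. Its exits are the type 3 vertices $v$ of the level that have label $b(v)$. This represents exactly the pairs in (ii).

Condition (iii) is symmetric. Label each node of $H^-$ with the largest $a(z)$ over the sources $z$ of the level that reach it. A type 3 vertex $v$ gets label $\alpha(v)$, because $Y(v)$ lies in its piece. Install the arcs whose ends have equal labels. The entries are the sources $u$ of the level with label $a(u)$, and the exits are the good heads.

**Theorem 4.1.** Given complete $k$-intersections for $D$ and its reverse, with their trees, a jump network with $O(kn\log^2n)$ nodes can be built in time $O(m\log n+kn\log^2n)$.

**Proof.** Lemma 4.1 and Corollary 4.1 show that the network above is correct. It has four installed graphs per level, and $O(n\log^2n)$ further nodes and arcs. It remains to find the entries and exits of a level in time $O(m+kn\log n)$.

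The piece of which $u$ is a source is determined by the least level in $X(u)$. One propagation finds it. For types, give each vertex the index of its piece in the current level, or 0 if it has none. Then $Y(v)\subseteq K$ exactly when the smallest and largest indices in $Y(v)$ both equal the index of $K$. In that case $t_K\in Y(v)$ exactly when the least level in $Y(v)$ is the current one. Thus types and labels need $O(1)$ propagations.

To find the good tails, group the sources by their value of $a$. The members $u$ of a group share $X(u)$, and hence their piece and $\beta(u)$. If $\beta(u)$ is finite, choose one $z\in Z$ with $b(z)=\beta(u)$. We must decide which members lie in $Y(z)$.

Lemma 4.2 decides this unless $a(u)=\alpha(z)$. In that case every path from $u$ to $z$ in $H^-$ uses only nodes of label $a(u)$. So we search backwards from $z$ through the nodes with that label. Different groups search disjoint node sets, so the total time is linear. Good heads are found symmetrically. ∎

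## 5. The overall algorithm

This section implements the Search Step and bounds the total time.

**Lemma 5.1.** Given the network of Theorem 4.1, the Search Step takes time $O(m\log n+kn\log^3n)$.

**Proof.** Extend $p$ to each inner node as the least $p(v)$ over the vertices $v$ that the node reaches through inner nodes. Discard nodes that reach no vertex. These values are found by backward searches from the vertices in order of increasing $p$, visiting each inner node once.

Give each arc of the network the length $p(\text{head})-p(\text{tail})$. This is nonnegative for an arc leaving an inner node, by definition. It is nonnegative for an arc leaving $V$, because $p$ is valid. A path representing the jumping edge $uv$ has length $p(v)-p(u)=\ell(uv)$.

Add the edges of $D$ with their lengths. Use a secondary length that is 1 on edges of $D$ and on arcs leaving $V$, and 0 elsewhere. Dijkstra's algorithm with lexicographic comparison now finds $d$ and $P$. Fibonacci heaps [FT] give the time bound. ∎

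**Theorem 5.1.** For real costs, a minimum-cost dijoin can be found deterministically in time
$$O(nm\log n+n^2\log^3n).$$
A minimum-cost $k$-edge-connected orientation can be found deterministically in time $O(k^2nm\log n+k^2n^2\log^3n)$, or by a Las Vegas algorithm in expected time $knm^{1+o(1)}$. The only operations on costs are addition, subtraction and comparison.

**Proof.** By Lemmas 2.1 and 2.2, the Main Routine finds an optimum orientation in at most $2kn$ iterations. Each iteration computes two complete $k$-intersections and spends $O(m\log n+kn\log^3n)$ additional time.

A complete $k$-intersection, with its trees, is found deterministically in time $O(km\log n)$ [Ga95b]. Alternatively, [FSWZ, Theorem 1.1] finds $k$ edge-disjoint spanning arborescences with a given root, when they exist, in time $m^{1+o(1)}$ with high probability. Their union is a complete $k$-intersection. The output can be checked in linear time, so we repeat until it is correct. In both cases Lemma 6.1 shows that the initialization is within the stated bound.

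For dijoins we may assume nonnegative costs: give each negative edge cost 0 and add it to the answer. Following [Ga93], replace each edge $uv$ by two undirected edges. Each costs 0 in direction $uv$ and $c(uv)$ in direction $vu$. Reversing one copy of each edge of a dijoin gives a strongly connected orientation of equal cost. Conversely, in a strongly connected orientation the edges with a reversed copy form a dijoin of no greater cost. So the case $k=1$ applies. ∎

## 6. Feasibility

This section orients the subgraph $W$ used by the Main Routine.

**Lemma 6.1.** A $k$-edge-connected orientation of $W$ can be found by building and searching at most $n/2$ jump networks, each for a $2k$-edge-connected digraph with at most $4kn$ edges.

**Proof.** Double each edge of $W$ and direct the two copies oppositely. The result is $2k$-edge-connected. We maintain this property, and we define tight sets and jumping edges for connectivity $2k$. Let $y$ be the in-degree vector.

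Suppose $y(u)$ is odd. Let $Q$ consist of $u$ and the heads of the jumping edges from $u$. No jumping edge leaves $Q$. The number $y(V)$ is even, and by (1) so is $y(S)$ for every tight $S$. By (A), $y(Q)$ is even. So some $v\in Q-u$ has odd in-degree, and a search of the jump network finds one.

Reverse a directed path from $v$ to $u$. This adds $\chi_v-\chi_u$ to $y$, so it preserves $2k$-edge-connectivity. After at most $n/2$ such steps all in-degrees are even.

Now the edges of $W$ whose copies have opposite directions form a subgraph with even degrees. Orient it along closed trails, and give every other edge the common direction of its copies. The in-degree vector is $y/2$. By (1), the orientation is $k$-edge-connected. ∎

## 7. Large connectivity

This section assumes integral costs and removes the dependence on $k$. The notation $\tilde O$ hides powers of $\log(nN)$. Fix an integer constant $\gamma\ge1$.

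Let $R=2mn^\gamma$. Multiply each cost by $mR$ and add an independent random integer from $[1,R]$. An optimum for the new costs is an optimum for the old ones. By the isolation lemma [MVV] it is unique with probability at least $1-n^{-\gamma}$. Assume it is unique, and call it $D^*$.

From now on $c$ denotes the new costs and $C$ their largest magnitude. For a fractional orientation $x$, let $g(x)$ be its total weight on directions opposite to those of $D^*$. Set
$$\eta=1/(160\,m^2n^{3+\gamma}C).$$

**Lemma 7.1.** If $\rho_x(S)\ge k-\epsilon$ for all $S\ne\emptyset,V$, where $\epsilon\ge 0$, then
$$g(x)\le(m+1)\big(c(x)-c(D^*)+3n^3C\epsilon\big).$$

**Proof.** Lower the cost of each direction opposite to $D^*$ by $1/(m+1)$. Since $c$ is integral, $D^*$ remains the unique optimum. On these costs the Main Routine would end with $D^*$, a valid potential $p$ and no violated edge. Each edge $uv$ of $D^*$ has $p(u)-p(v)\le w(uv)\le3C$. Strong connectivity gives $\|p\|\le3nC$. Now Lemma 2.1(ii) gives $c(x)-g(x)/(m+1)\ge c(D^*)-3n^3C\epsilon$. ∎

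### 7.1. The relaxation

The algorithm maintains two spanning trees on $V$, called *guides*. The guide $A$ is directed away from $r$, and the guide $A'$ is directed towards $r$. A *subtree* of a guide is a nonempty subset of $V-r$ that is connected in it.

We use the linear programming algorithm of Lee and Sidford [LS] in the following form. Consider a feasible program with $d$ equations, $s$ nonzero coefficients, lower and upper bounds on all variables, and integral data of magnitude at most $\Gamma$. With high probability, $\sqrt d\,(s+d^2)\log^{O(1)}(s\Gamma/\epsilon)$ arithmetic operations produce a point that obeys the bounds, satisfies each equation to within $\epsilon$, and costs at most $\epsilon$ more than the optimum. (Two heavily penalized artificial variables per equation supply the full rank and the interior starting point that [LS] requires.)

**Lemma 7.2.** Given the guides, with high probability $\tilde O(m\sqrt n+n^{5/2})$ operations find a fractional orientation $x$ such that $c(x)\le c(D^*)+\eta$, every subtree $S$ of $A$ has $\rho_x(S)\ge k-\eta$, and every subtree $S$ of $A'$ has $\delta_x(S)\ge k-\eta$.

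**Proof.** Take the centroid decomposition of the forest $A-r$. For each piece $K$, introduce a separate fractional orientation $x_K$ of the edges of $G$ inside $K$. Require
$$y_{x_K}(v)+k\chi_{t_K}(v)\le y_x(v)\qquad\text{for each }v\in K.\tag{4}$$
Impose the corresponding constraints on out-degrees for $A'$, and minimize $c(x)$.

The choice $x=D^*$ extends to a feasible solution. Indeed, a graph has an orientation with in-degrees at most given integers $h(v)$ whenever $i(S)\le h(S)$ for all vertex sets $S$ [H]. By (1), this condition holds on $K$ for $h=y_{D^*}-k\chi_{t_K}$.

Conversely, a subtree $S$ of $A$ satisfies $t_K\in S\subseteq K$ for some piece $K$. Summing (4) over $S$ gives $i(S)+k\le y_x(S)$, that is, $\rho_x(S)\ge k$. An error of $\eta/n$ in each constraint loses at most $\eta$. The argument for $A'$ is the same.

Each orientation needs one variable in $[0,1]$ per edge. Each constraint needs one slack variable in $[0,m]$. So the program has $O(n\log n)$ equations and $O(m\log n)$ nonzero coefficients. Apply [LS] with $\epsilon=\eta/n$. ∎

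### 7.2. Updating the guides

The next lemma is a version of the mixing step of [FLSW, FSWZ]. We include a proof because our input is fractional and inexact.

**Lemma 7.3.** Given $A$ and the orientation $x$ of Lemma 7.2, we can construct in time $\tilde O(m^{1+o(1)})$ a random spanning arborescence $\hat A$ rooted at $r$ such that every $S\subseteq V-r$ has
$$\mathbf E\,\rho_{\hat A}(S)\le\tfrac34\,\rho_A(S)+\frac{\rho_x(S)+2m\eta}{4k}.$$

**Proof.** Identify an arborescence with its characteristic vector. Form $\hat x$ by rounding $x$ up to multiples of $\eta$ and adding $\eta A$. Then $\rho_{\hat x}(S)\le\rho_x(S)+2m\eta$ for all $S$, and $\rho_{\hat x}(S)\ge k$ for subtrees of $A$. Every other nonempty $S\subseteq V-r$ has $\rho_A(S)\ge2$.

Hence $z=(A+\hat x/k)/2$ has $\rho_z(S)\ge1$ for all nonempty $S\subseteq V-r$. By Edmonds' theorem, applied to an integral multiple of $z$, the vector $z$ dominates a convex combination of arborescences rooted at $r$.

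Build a flow network as follows. Each vertex $v\ne r$ supplies one unit. For each edge $e$ with head $v$ in the support of $z$, there is an arc of capacity $z(e)$ from $v$ to a node for $e$. That node is linked, in the path gadget of $A$, to the path between the ends of $e$. Links and gadget arcs are uncapacitated. Each edge of $A$ in the gadget demands one unit.

This flow problem is feasible. Any $j$ edges of an arborescence form a forest, so their paths cover at least $j$ edges of $A$. By Hall's theorem its edges can be matched to the edges of $A$, each to an edge on its own path. Averaging these matchings over the convex combination gives a feasible flow.

Compute a feasible flow by the almost-linear maximum flow algorithm of [BCK+]. Round it to a random integral flow with the same supplies and demands and the same expectation [KP]. Let $f(e)$ be the rounded flow into the node for $e$, so that $\mathbf Ef\le z$.

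In $f$ every vertex other than $r$ has in-degree 1. Edges inside a subtree $S$ can send flow only to the $|S|-1$ edges of $A$ inside $S$. Therefore $\rho_f(S)\ge1$. It follows that $\rho_{A+f}(S)\ge2$ for all nonempty $S\subseteq V-r$.

So $A+f$ contains two edge-disjoint arborescences, which can be found in near-linear time [T]. Choose one uniformly at random as $\hat A$. Then $\mathbf E\hat A\le(A+z)/2=3A/4+\hat x/(4k)$. ∎

The algorithm starts with arbitrary guides and performs $L=\lceil\log_{4/3}(kn/\eta)\rceil$ rounds. Round $j$ computes $x_j$ by Lemma 7.2. It then updates $A$ by Lemma 7.3, and updates $A'$ by the same lemma with all directions reversed. At the end, each edge receives the direction that has larger weight in $x_L$.

**Theorem 7.1.** For integral costs of magnitude at most $N$ and any $k$, a minimum-cost $k$-edge-connected orientation can be found with probability $1-O(n^{-\gamma})$ in
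$$(m\sqrt n+n^{5/2})\log^{O(1)}(nN)$$
arithmetic operations.

**Proof.** The operation count follows from Lemmas 7.2 and 7.3, since $L=O(\log(nN))$. For the analysis, replace the output of any failed linear programming call by $D^*$. This changes the execution with probability at most $n^{-\gamma}$, and it makes the conclusions of Lemma 7.2 hold in every round.

Let $\omega_j=\frac14(\frac34)^{L-j}$ and $\omega=\sum_j\omega_j\le1$. Define the fractional orientation
$$\bar x=\frac1\omega\sum_{j=1}^L\omega_j\,\mathbf E\,x_j.$$
It has $c(\bar x)\le c(D^*)+\eta$.

Consider a nonempty $S\subseteq V-r$. The initial guide $A$ enters $S$ at most $n$ times, and the final one enters it at least once. Iterating Lemma 7.3 gives
$$1\le\left(\tfrac34\right)^Ln+\frac{\omega}{k}\big(\rho_{\bar x}(S)+2m\eta\big).$$
Hence $\rho_{\bar x}(S)\ge k-3m\eta$. The guide $A'$ gives the same bound for proper subsets of $V$ that contain $r$.

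Lemma 7.1 now gives $g(\bar x)\le20m^2n^3C\eta$. The function $g$ is linear and nonnegative, and $\omega_L/\omega\ge1/4$. So $\mathbf E\,g(x_L)\le80m^2n^3C\eta$. By Markov's inequality and the choice of $\eta$, we have $g(x_L)<1/2$ with probability at least $1-n^{-\gamma}$. In that event every edge has its larger weight in the direction of $D^*$, and the algorithm returns $D^*$. ∎

## References

[BCK+] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow", *Proc. 64th FOCS*, 2023.

[CLN+] R. Cen, J. Li, D. Nanongkai, D. Panigrahi, K. Quanrud and T. Saranurak, "Minimum cuts in directed graphs via partial sparsification", *Proc. 62nd FOCS*, 2021.

[E] J. Edmonds, "Edge-disjoint branchings", in *Combinatorial Algorithms*, R. Rustin, Ed., Algorithmics Press, 1972, pp. 91–96.

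[F82] A. Frank, "An algorithm for submodular functions on graphs", *Ann. Discrete Math. 16*, 1982, pp. 97–120.

[FLSW] H. Fleischmann, J. Li, T. Saranurak and B. Wang, "Directed global minimum cut in almost-linear time", arXiv:2610.10898, 2026.

[FSWZ] H. Fleischmann, T. Saranurak, B. Wang and Z. Zhou, "Exact (min-cost) arborescence packing and tree packing in almost-linear time", arXiv:2612.22926, 2026.

[FT] M.L. Fredman and R.E. Tarjan, "Fibonacci heaps and their uses in improved network optimization algorithms", *J. ACM 34*, 1987, pp. 596–615.

[Fu] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[Ga93] H.N. Gabow, "A framework for cost-scaling algorithms for submodular flow problems", Tech. Rep. CU-CS-661-93, University of Colorado at Boulder, 1993.

[Ga95a] H.N. Gabow, "Centroids, representations, and submodular flows", *J. Algorithms 18*, 1995, pp. 586–628.

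[Ga95b] H.N. Gabow, "A matroid approach to finding edge connectivity and packing arborescences", *J. Comput. System Sci. 50*, 1995, pp. 259–273.

[H] S.L. Hakimi, "On the degrees of the vertices of a directed graph", *J. Franklin Inst. 279*, 1965, pp. 290–308.

[IK] S. Iwata and Y. Kobayashi, "An algorithm for minimum cost arc-connectivity orientations", *Algorithmica 56*, 2010, pp. 437–447.

[KP] D. Kang and J. Payor, "Flow rounding", arXiv:1507.08139, 2015.

[LS] Y.T. Lee and A. Sidford, "Efficient inverse maintenance and faster algorithms for linear programming", *Proc. 56th FOCS*, 2015.

[MVV] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica 7*, 1987, pp. 105–113.

[NI] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph", *Algorithmica 7*, 1992, pp. 583–596.

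[NS] C. Nalam and T. Saranurak, "Finding small dijoins in transitive closure time", *Proc. FSTTCS*, 2025.

[SV] F.B. Shepherd and A. Vetta, "Visualizing, finding and packing dijoins", in *Graph Theory and Combinatorial Optimization*, Springer, 2005, pp. 219–254.

[T] R.E. Tarjan, "Edge-disjoint spanning trees and depth-first search", *Acta Informatica 6*, 1976, pp. 171–185.

[Z] Z. Zhou, "Minimum-cost $k$-arborescence packing in $\tilde O(km+k^4n)$ time", arXiv:2611.08256, 2026.
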